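# Decoupling Positions in Off-Policy Ranking Evaluation under Logistic-Type Noise

Claude

*Autonomous unpublished manuscript*

We prove an entropy inequality for ranking policies that sort independently perturbed scores. Suppose the noise has a Lipschitz log-density and tail probabilities bounded by a multiple of its density, as logistic and Laplace noise do. Then the divergences of any other policy's position marginals sum to at most a constant times the divergence of its whole ranking. The constant does not depend on the unperturbed scores, the number of items or the number of positions, $k$. This extends the Carlen–Lieb–Loss inequality beyond uniform permutations. For log-concave noise, a Lipschitz log-density is also necessary. Under such logging, with conditionally independent item-position rewards, $n$ rankings obey the Chernoff bounds of $nk$ independent observations (given the contexts, and up to a constant in the exponent), and the bias bound for global self-normalization loses its factor of $k$.

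## 1 INTRODUCTION

A log of $n$ rankings, each with $k$ positions, contains $nk$ rewards. Off-policy estimators based on the *item-position model* (IPM) [11] reweight these rewards one at a time, as if they came from $nk$ separate bandit interactions. However, the entries of a ranking are dependent, since moving one item can displace every other. Whether the log is worth $nk$ observations or only $n$ depends on the joint distribution of the logging policy.

This question underlies the two self-normalized estimators of London et al. [12]. One normalizes each position separately. The other pools the weights of all positions, which stabilizes the normalizer only if they are weakly dependent. Both come with bias bounds of order $k/n$. Jeunen and Gupta [10] improve on the first estimator position by position, and leave the dependence between positions to future work.

We study policies that add independent noise to arbitrary scores and then sort. For a class that includes logistic and Laplace noise, we show that positions decouple up to a constant factor in relative entropy, and hence in exponential moments and variance. The constant stays bounded however small the propensities become. We also identify exactly which log-concave noise distributions have this property. Gaussian and Gumbel noise do not, and for Gumbel noise (the Plackett–Luce policy) the entropy constant grows linearly in $k$. Finally, for logging policies in our class and conditionally independent rewards, we derive tail bounds and the minimax risk given the contexts, and a bias bound for global self-normalization that is free of $k$.

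## 2 PRELIMINARIES

We follow the notation of [12]. Given a context $x$, a policy $\pi$ selects a ranking $A \triangleq (a_1,\dots,a_k)$ of distinct items from a finite set $\mathcal A$. We write $\pi(\cdot\mid x,j)$ for the distribution of $a_j$, and $R(\pi\mid x)$ for the expected total reward. The policy's value is $R(\pi)\triangleq\mathbb E_x R(\pi\mid x)$.

A *noisy-score policy* draws independent scores $(Z_a)_{a\in\mathcal A}$, whose distributions may depend on $x$, and displays the $k$ highest-scoring items in order. Typically $Z_a=\theta_a+\xi_a$, with model scores $\theta_a$ and i.i.d. noise $\xi_a$.

### 2.1 Off-Policy Evaluation

The data are $n$ i.i.d. records $(x_i,(a_{ij},r_{ij})_{j=1}^k)$ from a logging policy $\pi_0$. Let $w_{ij}\triangleq\pi(a_{ij}\mid x_i,j)/\pi_0(a_{ij}\mid x_i,j)$, with variance $\sigma_{w_j}^2$. Let $\Phi_j\triangleq\frac1n\sum_i w_{ij}$ and $\bar\Phi\triangleq\frac1k\sum_j\Phi_j$. With $0/0\triangleq0$, the estimators of [11, 12] are

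$$
\hat R_{\rm IPM}\triangleq\frac1n\sum_{i,j}w_{ij}r_{ij},\qquad
\hat R_{\rm SNIPM}\triangleq\frac1n\sum_{i,j}\frac{w_{ij}r_{ij}}{\Phi_j},\qquad
\hat R_{\text{SNIPM-G}}\triangleq\frac{\hat R_{\rm IPM}}{\bar\Phi}. \tag{1}
$$

These estimators use only marginal propensities, but marginals do not determine their accuracy. For instance, a uniformly random cyclic shift has the same marginals as a uniformly random permutation. Yet it matches the unshifted ranking at all positions or at none, so for that target the $k$ weights are identical. One can avoid the issue by assuming that the logging policy factors over positions [17], but this excludes rankers whose positions compete for the same items.

### 2.2 Dependence in Random Rankings

For the uniform permutation, Carlen, Lieb and Loss [8] proved that $\mathbb E\prod_j g_j(a_j)\le\prod_j\|g_j(a_j)\|_2$. Inequalities of this type are dual to *entropy subadditivity* [7], and Bristiel and Caputo [6] found the optimal constant. These results use the symmetry of the uniform distribution. Samson's concentration inequalities [15] also cover some other invariant distributions.

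Less is known for arbitrary scores. Hájek's variance inequality [9] allows any independent continuous scores, but treats summands of product form, $c(a_j)g(j)$, with monotone $g$. For Plackett–Luce, there are tail bounds for sums that ignore position [4] and limit theorems for patterns [5].

A general route to entropy subadditivity is to bound correlations under all exponential tilts [2]. That route is unavailable here. Tilting item-position pairs can concentrate any fully supported distribution of permutations on two that differ at every position.

## 3 DECOUPLING FOR NOISY-SCORE POLICIES

In this section we fix the context and omit it from the notation. Let $\varphi_a$ and $F_a$ be the density and distribution function of $Z_a$. Proofs are in Appendix A.

### 3.1 Entropy Analysis

**Theorem 1.** *Let $\pi_0$ be a noisy-score policy with positive score densities. Assume, for all $a\in\mathcal A$ and $t,t'\in\mathbb R$:*

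- *(smoothness) $|\log\varphi_a(t)-\log\varphi_a(t')|\le L|t-t'|$;*
- *(tails) $\min\{F_a(t),1-F_a(t)\}\le s\,\varphi_a(t)$.*

*There is an absolute constant $C_0$ such that, with $\kappa\triangleq C_0(Ls)^2\ge1$, every distribution $\pi$ over rankings satisfies*

$$
\sum_{j=1}^k \mathrm{KL}\big(\pi(\cdot\mid j)\,\|\,\pi_0(\cdot\mid j)\big)\le\kappa\,\mathrm{KL}(\pi\,\|\,\pi_0). \tag{2}
$$

*Consequently, for $A\sim\pi_0$ and all $f_1,\dots,f_k:\mathcal A\to\mathbb R$,*

$$
\log\mathbb E\,e^{\sum_j f_j(a_j)}\le\frac1\kappa\sum_{j}\log\mathbb E\,e^{\kappa f_j(a_j)}, \tag{3}
$$

$$
\operatorname{Var}\Big(\sum_j f_j(a_j)\Big)\le\kappa\sum_j\operatorname{Var}f_j(a_j). \tag{4}
$$

Both assumptions are unchanged when an item's score is shifted, so they place no restriction on $\theta$. At any common noise scale, Laplace noise has $Ls=1$ and logistic noise has $Ls=2$. Different items may also have different noise distributions. For comparison, independent positions satisfy Eq. 2 with constant $1$, and an arbitrary policy satisfies it with constant $k$.

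### 3.2 The Role of the Noise

For log-concave noise, Theorem 1 has a converse.

**Theorem 2.** *Fix a log-concave density $\varphi$. Consider all policies with scores $\theta_a+\xi_a$, where the $\xi_a$ are i.i.d. with density $\varphi$. The following are equivalent:*

1. *$\varphi$ is positive and $\log\varphi$ is Lipschitz on $\mathbb R$;*
2. *Eq. 2 holds with one finite $\kappa$ for all $\mathcal A$, $k$ and $\theta$;*
3. *Eq. 4 holds with one finite $\kappa$ for all $\mathcal A$, $k$ and $\theta$.*

Thus, Gaussian, uniform and Gumbel noise fail even the variance inequality. For Gumbel noise, the entropy inequality fails by the largest possible order.

**Proposition 1.** *For $k\ge2$, if Eq. 2 holds for every Plackett–Luce policy with $|\mathcal A|=k$, then $\kappa\ge(k+1)/6$.*

*Remark 1.* Theorem 1 still applies to small modifications of these policies. Continue the log-density of standard Gaussian or Gumbel noise linearly wherever its slope exceeds $L\ge2$ in magnitude, and renormalize. The result is log-concave with $s=\mathrm O(1)$. It differs from the original in total variation by $\mathrm O(e^{-L^2/2})$ or $\mathrm O(e^{-L})$, respectively. Hence every Gaussian-noise policy is within total variation $\eta\le1/2$ of a policy with $\kappa=\mathrm O(\log(|\mathcal A|/\eta))$. The same holds for Plackett–Luce with $\kappa=\mathrm O(\log^2(|\mathcal A|/\eta))$. △

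## 4 CONSEQUENCES FOR OFF-POLICY EVALUATION

Throughout this section, we assume the following:

- *(logging)* $\pi_0$ satisfies the assumptions of Theorem 1 in every context, with a common $\kappa$;
- *(rewards)* given the context and ranking, the rewards are independent and lie in $[0,1]$, and the distribution of the $j$th reward depends only on $(x,a_j,j)$.

The target policy is arbitrary. Let $R_n\triangleq\frac1n\sum_iR(\pi\mid x_i)$ be its value on the logged contexts. Note that $\mathbb ER_n=R(\pi)$. The error $R_n-R(\pi)$ comes from sampling contexts, and our results do not reduce it.

For a clipping threshold $\tau>0$, define, conditionally on the contexts,

$$
b(\tau)\triangleq\frac1n\sum_{i,j}\mathbb E(w_{ij}-\tau)_+,\qquad
v(\tau)\triangleq\frac1{n^2}\sum_{i,j}\mathbb E\min\{w_{ij},\tau\}^2,\qquad
\mathcal E\triangleq\inf_{\tau>0}\{b(\tau)^2+v(\tau)\}.
$$

**Proposition 2.** *Make the assumptions above, and condition on the contexts.*

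*(i) For bounded functions $g_{ij}=g_{ij}(a_{ij},r_{ij})$ and any $t$,*

$$
\Pr\Big\{\sum_{i,j}g_{ij}\ge t\Big\}\le\exp\Big(-\frac1\kappa\sup_{\lambda\ge0}\Big\{\lambda t-\sum_{i,j}\log\mathbb E\,e^{\lambda g_{ij}}\Big\}\Big). \tag{5}
$$

*(ii) For every $n$, the minimax mean squared error for estimating $R_n$, over all such reward distributions, lies between $c\,\mathcal E$ and $\kappa\,\mathcal E$, where $c>0$ is absolute. Clipped IPM achieves the upper bound.*

The supremum in Eq. 5 is the Chernoff exponent of $nk$ independent observations. So the Hoeffding, Bernstein and Bennett bounds all carry over, with $\log(1/\delta)$ replaced by $\kappa\log(1/\delta)$. Part (ii) says that marginal propensities determine the difficulty of evaluation up to a factor $\mathrm O(\kappa)$, even for estimators that know the joint logging distribution.

**Proposition 3.** *Make the assumptions above, and suppose $\bar\sigma^2\triangleq\frac1k\sum_j\sigma_{w_j}^2<\infty$. Then*

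$$
\big|\mathbb E\hat R_{\text{SNIPM-G}}-R(\pi)\big|\le\frac{2\kappa(\bar\sigma^2+\bar\sigma)}n
\quad\text{and}\quad
\mathbb E\big(\hat R_{\text{SNIPM-G}}-R_n\big)^2\le\frac{2\kappa k(1+2\bar\sigma^2)}n. \tag{6}
$$

No such bias bound holds for SNIPM. Take equal model scores and $|\mathcal A|=4n\ge k$. Let the target be an equal mixture of $\pi_0$ and one fixed ranking. Give reward $1$ to the item-position pairs of that ranking, and $0$ to all others. Then $R(\pi)\ge k/2$. SNIPM is at most the number of positions that are ever rewarded, whose mean is at most $k/4$. Its bias therefore has magnitude at least $k/4$. In contrast, $\bar\sigma^2<n$, so the bias of SNIPM-G has magnitude at most $4\kappa$.

## 5 CONCLUSIONS AND FUTURE WORK

Under logistic or Laplace score noise, the positions of a ranking concentrate like independent variables, up to a constant that does not depend on the scores. Among log-concave noise distributions, exactly those with Lipschitz log-densities share this property. Our proof gives a large $C_0$, so the results describe how error scales with $k$, and do not give useful numerical intervals for short lists. It remains open to find the best constant for logistic noise, and the growth rate of the entropy constant for Gaussian noise.

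## A DEFERRED PROOFS

We write $\lesssim$ for inequality up to an absolute constant, and $K,K_1,K_2,K_3$ for absolute constants. For matrices, $\langle\cdot,\cdot\rangle$ is the entrywise inner product, and squares and ratios are entrywise. We will use the variational inequality

$$
\mathbb E_Qg\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^g, \tag{7}
$$

with equality when $dQ\propto e^gdP$. We also define $\Psi(x,y)\triangleq x\log_+(x/y)$, with $\Psi(0,0)\triangleq0$. It is jointly convex, being the perspective of $x\log_+x$, and it is nonincreasing in $y$.

### A.1 Proof of Theorem 1

Call $T_a\triangleq-LZ_a$ the *location* of item $a$. We sort all items by increasing location, and write $T_{(l)}$ for the location at position $l$. From now on, $\varphi_a$ and $F_a$ refer to $T_a$. The log-densities are 1-Lipschitz, and the tail condition holds with $Ls$, which we rename $s$. Smoothness gives $\min\{F_a,1-F_a\}\ge\varphi_a$, so $s\ge1$.

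Let $P$ be the distribution of $T$. Let $\Pi(a,l)$ indicate that item $a$ has position $l$, and put $p\triangleq\mathbb E_P\Pi$. We will show that, for any $Q$ with $D\triangleq\mathrm{KL}(Q\|P)<\infty$, the matrix $q\triangleq\mathbb E_Q\Pi$ satisfies

$$
\sum_{a,l}q(a,l)\log\frac{q(a,l)}{p(a,l)}\lesssim s^2D. \tag{8}
$$

This suffices. Taking $dQ/dP=\pi(A)/\pi_0(A)$ gives Eq. 2, since every column of the sum is nonnegative. For Eq. 3, take $\pi\propto\pi_0e^{\sum_jf_j(a_j)}$. By Eq. 2 and the equality case of Eq. 7, the left side of Eq. 3 is at most

$$
\sum_j\Big\{\mathbb E_\pi f_j(a_j)-\kappa^{-1}\mathrm{KL}\big(\pi(\cdot\mid j)\|\pi_0(\cdot\mid j)\big)\Big\},
$$

and Eq. 7 bounds each summand. Expanding Eq. 3 to second order around $f=0$ gives Eq. 4.

We first analyze items confined to one interval. We then use a coupling, following Marton's method [14], to control movement between intervals. Large and moderate values of $q/p$ are handled separately.

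**Items in one interval.** A *local model* consists of $m\ge1$ items with independent locations in a bounded interval, each with a 1-Lipschitz log-density. In Lemmas 1 and 2, the symbols $P,Q,D,\Pi,p,q$ refer to a local model. For an $m\times m$ matrix $f$, define

$$
\alpha_f(b,j)\triangleq\frac1m\sum_l|f(b,l)|+\frac1m\sum_a|f(a,j)|+\frac1{m^2}\sum_{a,l}|f(a,l)|.
$$

**Lemma 1.** *Consider a local model on an interval of length $\ell$.*

*(i) $e^{-2\ell}\le m\,p(a,l)\le e^{2\ell}$ for all $a,l$.*

*(ii) Suppose $\ell\le1$. Delete an item $b$ and an end position $j\in\{1,m\}$, and let the remaining items fill the remaining positions in order. The expected sum of $f$ over the occupied item-position pairs changes by $\lesssim\alpha_f(b,j)$.*

*Proof.* Exchanging two items' locations changes the joint density by a factor of at most $e^{2\ell}$. So the entries in a column of $p$ are within this factor of each other. They sum to one, which proves (i).

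For (ii), the case $m=1$ is immediate. Otherwise, rescale the interval to $[0,1]$, so that all densities lie in $[1/e,e]$. By reflection, assume $j=m$. Let $p'$ be the marginal matrix without $b$. By (i), row $b$ and column $m$ contribute $\lesssim\alpha_f(b,m)$. It remains to prove that

$$
|p(a,l)-p'(a,l)|\lesssim m^{-2}\qquad(a\ne b,\ l<m). \tag{9}
$$

Let $Y_1<\dots<Y_{m-2}$ be the locations of the items other than $a,b$, with $Y_0\triangleq0$ and $Y_{m-1}\triangleq1$. Call $(Y_{l-1},Y_l)$ the $l$th gap. Both $a$ and $b$ fall in this gap exactly when they occupy positions $l$ and $l+1$. This has probability $\lesssim m^{-2}$, because any pair of items can be mapped to any other by at most two exchanges. The probability is also at least $e^{-2}\mathbb E(Y_l-Y_{l-1})^2$. Thus,

$$
\mathbb E(Y_l-Y_{l-1})^2\lesssim m^{-2}. \tag{10}
$$

Put $h\triangleq\varphi_aF_b$. This function is $\mathrm O(1)$-Lipschitz, and $h(0)=0$. Let $\gamma_l\triangleq\mathbb E\int_{Y_{l-1}}^{Y_l}h$, with $\gamma_0\triangleq0$. Then $\gamma_l$ is the probability that $a$ lies in the $l$th gap and is preceded by $b$. Therefore,

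$$
p(a,l)-p'(a,l)=\gamma_{l-1}-\gamma_l.
$$

For $l=1$, we have $\gamma_1\lesssim\mathbb EY_1^2$. For $l\ge2$, let $d$ and $y$ be the length and midpoint of $(Y_{l-2},Y_l)$. Then

$$
\int_{Y_{l-2}}^{Y_{l-1}}h-\int_{Y_{l-1}}^{Y_l}h=2h(y)(Y_{l-1}-y)+\mathrm O(d^2).
$$

Condition on which item is at $Y_{l-1}$, and on the locations of the other $m-3$ items. The density of $Y_{l-1}$ on $(Y_{l-2},Y_l)$ is then within a factor $e^{d}$ of uniform, so its mean is $y+\mathrm O(d^2)$. In both cases, Eq. 10 gives Eq. 9. □

**Lemma 2.** *Consider a local model on an interval of length at most $1$. For every distribution $Q$ of the locations and every matrix $f$,*

$$
\sum_{a,l}\Psi\big(q(a,l),K_1/m\big)\lesssim D, \tag{11}
$$

$$
|\langle q-p,f\rangle|\lesssim\Big(\frac Dm\sum_{a,l}f(a,l)^2\Big)^{1/2}+\|f\|_\infty D. \tag{12}
$$

*Proof.* Rescale to $[0,1]$. By reflection, it suffices to treat the first $\lceil m/2\rceil$ columns, and to take $f$ supported there.

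Under $P$, reveal the items and their locations from left to right. Before step $j\le\lceil m/2\rceil$, the set $\mathcal U$ of unrevealed items has more than $m/2$ elements. If $t$ is the last revealed location (initially $0$), these items form a local model on $(t,1)$. The hazard rates $\lambda_c\triangleq\varphi_c/(1-F_c)$ satisfy $e^{-1}\le(1-u)\lambda_c(u)\le e$. Hence, with $\Lambda\triangleq\sum_{c\in\mathcal U}\lambda_c$,

$$
\lambda_c(u)\le(2e^2/m)\,\Lambda(u). \tag{13}
$$

In particular, each item is next with conditional probability at most $2e^2/m$.

It follows that, for $g\ge0$ supported on these columns,

$$
\log\mathbb E_Pe^{\langle\Pi,g\rangle}\le\frac{2e^2}m\sum_{a,l}\big(e^{g(a,l)}-1\big).
$$

On these columns, take $g=\log(mq/2e^2)$ where this exceeds $1$, and $g=0$ elsewhere. Eq. 7 gives $\sum_{g>0}q\,(g-1)\le D$. This proves Eq. 11 with $K_1=2e^3$.

For Eq. 12, let $V_j(t,\mathcal U)$ be the expected contribution of positions $j,\dots,m$ when the items of $\mathcal U$ are conditioned to lie in $(t,1)$. Define

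$$
\delta(t,c)\triangleq f(c,j)+V_{j+1}(t,\mathcal U\setminus\{c\})-V_j(t,\mathcal U).
$$

Let $\beta(c,j)\triangleq|f(c,j)|+\alpha_f(c,j)$, where the averages are over the full $m\times m$ matrix. Since $|\mathcal U|>m/2$, Lemma 1(ii) gives $|\delta(t,c)|\lesssim\beta(c,j)$. Conditioning on the next item and location,

$$
V_j(t,\mathcal U)=\int_t^1\sum_{c\in\mathcal U}\lambda_c(u)e^{-\int_t^u\Lambda}\big[f(c,j)+V_{j+1}(u,\mathcal U\setminus\{c\})\big]\,du.
$$

Differentiating yields $\partial_tV_j=-\sum_c\lambda_c(t)\delta(t,c)$.

If the next item is $c$, at location $u$, then the Doob martingale of $\langle\Pi,f\rangle$ has increment $\zeta_j=\delta(u,c)+V_j(u,\mathcal U)-V_j(t,\mathcal U)$. By Eq. 13,

$$
|\zeta_j|\lesssim\beta(c,j)+\Big(\frac1m\sum_a\beta(a,j)\Big)\int_t^u\Lambda .
$$

Given the past, $\int_t^u\Lambda$ is a standard exponential variable. So, for integers $r\ge2$ and an absolute $C$,

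$$
\mathbb E\big[|\zeta_j|^r\mid\text{past}\big]\le r!\,C^r\|f\|_\infty^{r-2}\,\frac1m\sum_a\beta(a,j)^2.
$$

The right side is deterministic, and $\sum\beta^2\lesssim\sum f^2$ by Jensen's inequality. Summing the exponential series at each step gives

$$
\log\mathbb E_Pe^{\eta\langle\Pi-p,f\rangle}\lesssim\frac{\eta^2}m\sum_{a,l}f(a,l)^2
$$

whenever $|\eta|\|f\|_\infty$ is below an absolute constant. Applying Eq. 7 and optimizing $\eta$ proves Eq. 12. □

**The coupling.** We now return to the full model. Talagrand's transportation inequality [16] states the following. If $P_0$ is a product of Laplace distributions, each with density $e^{-|t|}/2$, then every $Q_0$ has a coupling $(X,X')$ with $P_0$ such that

$$
\mathbb E\sum_a\min\{|X_a-X'_a|,|X_a-X'_a|^2\}\lesssim\mathrm{KL}(Q_0\|P_0).
$$

The increasing bijection that carries a Laplace variable to $T_a$ has derivative $\min\{F_a,1-F_a\}/\varphi_a\le s$. Let $\psi(x)\triangleq x^2$ for $0\le x\le1$, and $\psi(x)\triangleq2x-1$ for $x>1$. This function is convex, and $\psi(sx)\le s^2\psi(x)$. We thus obtain $T\sim Q$ and $T'\sim P$ such that, with $\Delta_a\triangleq|T_a-T'_a|$,

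$$
\Gamma\triangleq\sum_a\psi(\Delta_a)\quad\text{satisfies}\quad\mathbb E\Gamma\lesssim s^2D. \tag{14}
$$

Matching points in sorted order minimizes a convex cost. So, with $\Delta_{(l)}\triangleq|T_{(l)}-T'_{(l)}|$, we also have $\sum_l\psi(\Delta_{(l)})\le\Gamma$.

**An envelope for the propensities.** Partition $\mathbb R$ into *atoms* $[i/4,(i+1)/4)$, and call a finite union of consecutive atoms a *window*. Every interval of length $1$ contains an atom at distance more than $1/5$ from its complement. We call this an *inner atom*.

Let $N'(I)$ be the number of coordinates of $T'$ in $I$. Summing over windows $I$ and atoms $J$, define

$$
H(a,l)\triangleq\sum_I\sum_{J\subseteq I}e^{-5|I|}\,\mathbb 1\{T'_a\in I,\ T'_{(l)}\in I\}\,\frac{N'(I)}{(1+N'(J))^2}.
$$

Whenever the indicator is nonzero, $N'(I)\ge(1+N'(J))/2$.

**Lemma 3.** *$\mathbb EH\le K_3\,p$ entrywise.*

*Proof.* Fix a window $I$ of length $\ell$. Condition on which items of $T'$ lie in $I$, to its left and to its right. This determines the indicator. Suppose it equals one, and let $m\triangleq N'(I)$.

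The items in $I$ form a local model. Each lies in $J$ with probability at least $\rho\triangleq e^{-\ell}/(4\ell)$. A binomial variable $B$ with parameters $(m,\rho)$ satisfies

$$
\mathbb E(1+B)^{-2}\le2\,\mathbb E\frac1{(B+1)(B+2)}\le\frac2{m^2\rho^2}.
$$

So the conditional mean of $N'(I)/(1+N'(J))^2$ is at most $32\ell^2e^{2\ell}/m$. By Lemma 1(i), this is at most $32\ell^2e^{4\ell}$ times the conditional probability that $a$ has position $l$. Since $I$ contains $4\ell$ atoms,

$$
\mathbb EH(a,l)\le\sum_I128|I|^3e^{-|I|}\,P\{\Pi(a,l)=1,\ T_a\in I\}.
$$

Each point lies in $4\ell$ windows of length $\ell$, and $\sum_{\ell\in\mathbb N/4}\ell^4e^{-\ell}<\infty$. □

For $z\in[0,1)$, partition $\mathbb R$ into *cells* $[z+i,z+i+1)$, and let $X^z$ record the cell of each $T_a$. Given $X^z$, the $m$ items in a cell occupy $m$ known, consecutive positions. Call this set of item-position pairs the cell's *block*. Let $U^z$ equal $1/m$ on each block of size $m\times m$, and $0$ elsewhere. It is doubly stochastic.

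**Lemma 4.** *For all $T,T',z$, and every doubly stochastic matrix $B$ supported on the blocks of $X^z$,*

$$
\sum_{a,l}B(a,l)\log_+\frac{U^z(a,l)}{K_2H(a,l)}\lesssim\Gamma.
$$

*Proof.* Fix a cell with $m\ge1$ items and an inner atom $J$. Let $M$ be the number of items with $T'_a\in J$ and $\Delta_a>1/5$. Then $N'(J)\le m+M$.

For $(a,l)$ in the block, some window of length at most $2+\Delta_a+\Delta_{(l)}$ contains the cell, $T'_a$ and $T'_{(l)}$. Keeping only this window and $J$ in the definition of $H$,

$$
\frac{U^z(a,l)}{H(a,l)}\le2e^{5(2+\Delta_a+\Delta_{(l)})}\Big(2+\frac Mm\Big).
$$

Since $x\le1+\psi(x)$, a suitable $K_2$ gives

$$
\log_+\frac{U^z(a,l)}{K_2H(a,l)}\le5\psi(\Delta_a)+5\psi(\Delta_{(l)})+\frac Mm .
$$

Now sum against $B$. The first two terms contribute at most $10\Gamma$. The block has mass $m$, so the last term contributes $M$ for this cell. The inner atoms are disjoint, so these counts total at most $\#\{a:\Delta_a>1/5\}\le25\Gamma$. □

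**Large ratios.** Let $q^z\triangleq\mathbb E_Q[\Pi\mid X^z]$ and $D^z\triangleq\mathrm{KL}\big(Q(\cdot\mid X^z)\,\|\,P(\cdot\mid X^z)\big)$. By the chain rule, $\mathbb E_QD^z\le D$.

Under $P(\cdot\mid X^z)$, the cells are independent local models. Therefore, the divergences of the individual cells sum to at most $D^z$, and Eq. 11 gives $\sum\Psi(q^z,K_1U^z)\lesssim D^z$. Adding Lemma 4 with $B=q^z$, we get

$$
\sum_{a,l}\Psi(q^z,K_1K_2H)\lesssim D^z+\Gamma.
$$

Take expectations under the coupling. Joint convexity, Lemma 3 and Eq. 14 yield, for an absolute $K\ge2$,

$$
\sum_{a,l}\Psi(q,Kp)\lesssim s^2D. \tag{15}
$$

In the same way, Lemma 4 with $B=U^z$ gives $\sum\Psi(\mathbb E_QU^z,K_2K_3p)\lesssim s^2D$. Since $x\le ey+\Psi(x,y)$, every matrix $f$ with $\|f\|_\infty\le1$ satisfies

$$
\mathbb E_Q\langle U^z,f^2\rangle\lesssim\langle p,f^2\rangle+s^2D. \tag{16}
$$

**Moderate ratios.** The next lemma extends Eq. 12 to the full model.

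**Lemma 5.** *If $\|f\|_\infty\le1$, then $|\langle q-p,f\rangle|\lesssim\sqrt{s^2D\,\langle p,f^2\rangle}+s^2D$.*

*Proof.* Define $G_z(T)\triangleq\mathbb E_P[\langle\Pi,f\rangle\mid X^z]$ and $G\triangleq\int_0^1G_z\,dz$. Then $\mathbb E_PG=\langle p,f\rangle$. Apply Eq. 12 in each cell, followed by Cauchy–Schwarz and Eq. 16. This gives

$$
|\langle q,f\rangle-\mathbb E_QG_z|\lesssim\sqrt{D\,\mathbb E_Q\langle U^z,f^2\rangle}+D\lesssim\sqrt{D\langle p,f^2\rangle}+s^2D.
$$

After integrating over $z$, it remains to bound $\mathbb E|G(T)-G(T')|$.

We first compute the gradient of $G$. Move item $a$ from $t$ to $t'\in(t,t+1)$, keeping the other items fixed. Its cell changes exactly when the grid $z+\mathbb Z$ has a point $u\in(t,t']$. So $G$ changes by $\int_t^{t'}d_a(u)\,du$. Here $d_a(u)$ is the change in conditional expectation, for the grid through $u$, when $a$ is reassigned from $[u-1,u)$ to $[u,u+1)$.

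Consider a configuration $\tilde T$ with $\tilde T_a=u$ and no other item on that grid. Let $j(a)$ be the position of $a$. Let $B_-(a)$ and $B_+(a)$ be the blocks formed by the items in $[u-1,u]$ and $[u,u+1]$, respectively, together with their positions. Write $m_\pm(a)$ for their numbers of items.

The reassignment deletes item $a$ and end position $j(a)$ from $B_-(a)$, and restores them to $B_+(a)$. No other cell is affected. By Lemma 1(ii),

$$
|d_a(\tilde T_a)|\lesssim\sum_\pm\alpha_{f|B_\pm(a)}\big(a,j(a)\big)\lesssim1. \tag{17}
$$

Thus $G$ is $\mathrm O(1)$-Lipschitz in each coordinate. Away from the hyperplanes $\tilde T_a-\tilde T_b\in\mathbb Z$ ($a\ne b$), its partial derivatives are $d_a(\tilde T_a)$, which are continuous there. By Eq. 17 and Jensen's inequality, $\|\nabla G(\tilde T)\|_2^2\lesssim\langle E,f^2\rangle$, where

$$
E(c,l)\triangleq\sum_{(a,\pm):\,(c,l)\in B_\pm(a)}\Big(\frac{\mathbb 1\{a=c\}+\mathbb 1\{j(a)=l\}}{m_\pm(a)}+\frac1{m_\pm(a)^2}\Big).
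$$

We claim that $E\lesssim H$ whenever $\|\tilde T-T'\|_\infty\le1/5$. In that case, the order statistics also differ by at most $1/5$. Fix $(c,l)$ with $E(c,l)>0$, and let $I$ be the smallest window containing $[T'_c-2,T'_c+2]$. This window has length at most $5$ and contains $T'_{(l)}$. For every $(a,\pm)$ in the sum, it also contains $T'_a$ and the unit interval defining $B_\pm(a)$.

Let $n_*$ be the minimum of $N'(J)$ over atoms $J\subseteq I$. Using an inner atom of that unit interval, we get $m_\pm(a)\ge\max\{1,n_*\}$. The sum has at most $2N'(I)$ terms, and each indicator is nonzero in at most two of them. Hence

$$
E(c,l)\lesssim\frac1{1+n_*}+\frac{N'(I)}{(1+n_*)^2}\lesssim H(c,l),
$$

which proves the claim.

Now travel from $T'$ to $T$ in two stages. First, move all items with $\Delta_a\le1/5$ simultaneously along a straight line. Almost surely, $T'$ lies on none of the hyperplanes, so this segment meets them finitely often. Its length is at most $\sqrt\Gamma$, so $G$ changes by $\lesssim\sqrt{\Gamma\langle H,f^2\rangle}$. Second, move the remaining items one at a time. By Eq. 17, $G$ changes by $\lesssim\sum_{\Delta_a>1/5}\Delta_a\lesssim\Gamma$.

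Cauchy–Schwarz, Lemma 3 and Eq. 14 now give $\mathbb E|G(T)-G(T')|\lesssim\sqrt{s^2D\langle p,f^2\rangle}+s^2D$. □

**Completing the proof.** Apply Lemma 5 to $f=(q-p)/(q+p)$. With $\chi\triangleq\sum(q-p)^2/(q+p)$, we have $\langle q-p,f\rangle=\chi$ and $\langle p,f^2\rangle\le\chi$. So $\chi\lesssim\sqrt{s^2D\chi}+s^2D$, which implies $\chi\lesssim s^2D$. Finally, in each entry,

$$
q\log\frac qp-q+p\lesssim\frac{(q-p)^2}{q+p}+\Psi(q,Kp).
$$

Indeed, if $q\le Kp$, the left side is at most $(q-p)^2/p\le(K+1)(q-p)^2/(q+p)$. If $q>Kp$, it is at most $\Psi(q,Kp)+q\log K$, and $q\le6(q-p)^2/(q+p)$. Summing over entries and using Eq. 15 proves Eq. 8. □

### A.2 Proof of Theorem 2

Let $F$ be the distribution function of $\varphi$. By log-concavity, $\varphi/(1-F)$ is nondecreasing and $\varphi/F$ is nonincreasing. So the tail condition holds with $s=1/(2\varphi(\text{median}))$, and Theorem 1 shows that (1) implies (2). The start of Appendix A.1 shows that (2) implies (3).

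Assume (3). We take $k=|\mathcal A|$, so we may list the items in increasing order of score. Fix $t,y$ in the interior of the support, where $\varphi$ is positive and continuous. Give $k_1$ items model score $0$, and give the other $k_2=k-k_1$ items model score $t-y$. Let $k\to\infty$ with $k_2/k_1\to\varphi(t)/\varphi(y)$. The two groups then have asymptotically equal intensity at $t$.

Let $B_1$ count the first group's scores above $t$, and let $B_2$ count the second group's scores below $t$. These are independent binomials. Let $l_*$ be the integer part of $\mathbb E[k_1-B_1+B_2]$, and put $\Xi\triangleq k_1-B_1+B_2-l_*=\mathrm O_P(\sqrt k)$. Our statistic, $Y$, is the number of first-group items at positions after $l_*$.

We linearize $Y$ as in Bahadur's representation [3]. For fixed $u>0$, each group has $cu\sqrt k+\mathrm o_P(\sqrt k)$ scores within $u/\sqrt k$ of $t$ on either given side, with the same $c>0$. This follows from Chebyshev's inequality, and by monotonicity it is uniform for bounded $u$. Thus, half of the $|\Xi|$ items between position $l_*$ and score $t$ belong to the first group, up to $\mathrm o_P(\sqrt k)$. It follows that

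$$
Y=B_1+\tfrac12\Xi+\mathrm o_P(\sqrt k)=\tfrac12(B_1+B_2+k_1-l_*)+\mathrm o_P(\sqrt k).
$$

By the central limit theorem and Fatou's lemma,

$$
\operatorname{Var}Y\ge(1-\mathrm o(1))\,k_2F(y)(1-F(y))/4.
$$

On the other hand, $Y$ is a sum of position-wise indicators, whose variances total at most $\mathbb EY$. By bounded convergence, $\mathbb EY=(1+\mathrm o(1))k_1(1-F(t))$. Eq. 4 therefore forces

$$
\kappa\ge\frac{\varphi(t)}{1-F(t)}\cdot\frac{F(y)(1-F(y))}{4\varphi(y)}.
$$

Keeping $y$ fixed, we see that $\varphi/(1-F)$ is bounded. In particular, $1-F$ cannot reach zero at a finite point. If the right derivative of $-\log\varphi$ at $t$ is $h>0$, then log-concavity gives $1-F(t)\le\varphi(t)/h$. So this derivative is bounded above. Reflection gives the same conclusions for the left tail, which proves (1). □

### A.3 Proof of Proposition 1

Give item $a\in\{1,\dots,k\}$ weight $\epsilon^a$, and let $\pi$ select $(k,\dots,1)$ deterministically. As $\epsilon\to0$, this ranking has probability $(1+\mathrm o(1))\epsilon^{k(k-1)/2}$ under $\pi_0$.

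Suppose $d\triangleq k+1-2a\ge1$. For item $a$ to have position $k+1-a$, at least $d$ items of lower weight must precede it. Represent $\pi_0$ by sorting independent exponential variables with rates $\epsilon^a$ in increasing order. A given set of $d$ items $b>a$ precedes $a$ with probability

$$
\int_0^\infty\epsilon^ae^{-\epsilon^at}\prod_b(1-e^{-\epsilon^bt})\,dt\le d!\prod_b\epsilon^{b-a}\le d!\,\epsilon^{d(d+1)/2}.
$$

Take a union bound over these sets, substitute into Eq. 2, and let $\epsilon\to0$. We obtain

$$
\kappa\ge\frac{\sum_{d=k-1,k-3,\dots}d(d+1)}{k(k-1)}\ge\frac{\frac12\sum_{d=1}^{k-1}d(d+1)}{k(k-1)}=\frac{k+1}6.\qquad\square
$$

### A.4 Proof of Proposition 2

For each record, apply Eq. 3 with $f_j(a)=\log\mathbb E[e^{\lambda g_{ij}/\kappa}\mid a_{ij}=a]$. Since $\kappa\ge1$, Jensen's inequality gives $\mathbb Ee^{\kappa f_j}\le\mathbb Ee^{\lambda g_{ij}}$. The records are independent and the rewards are conditionally independent, so

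$$
\log\mathbb E\exp\Big(\frac\lambda\kappa\sum_{i,j}g_{ij}\Big)\le\frac1\kappa\sum_{i,j}\log\mathbb Ee^{\lambda g_{ij}}.
$$

Markov's inequality proves (i). Expanding at $\lambda=0$ also gives

$$
\operatorname{Var}\Big(\sum_{i,j}g_{ij}\Big)\le\kappa\sum_{i,j}\operatorname{Var}g_{ij}. \tag{18}
$$

Thus, the clipped estimator $\frac1n\sum_{i,j}\min\{w_{ij},\tau\}r_{ij}$ has variance at most $\kappa v(\tau)$. Its bias has magnitude at most $b(\tau)$, which proves the upper bound in (ii).

The lower bound is a standard two-point argument (compare [13, 18]). Suppose first that $\sum_{i,j}\Pr\{w_{ij}>0\}>1$. By continuity, there is a $\tau$ for which $h_{ij}\triangleq\min\{w_{ij}/\tau,1\}$ satisfies $\sum_{i,j}\mathbb Eh_{ij}^2=1$. Then $\sqrt{v(\tau)}=\tau/n$.

Compare Bernoulli rewards with means $\frac12+\frac14h_{ij}$ to those with means $\frac12$. The KL divergence between the two logs is at most $1/4$. The values of $R_n$ differ by

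$$
\frac1{4n}\sum_{i,j}\mathbb E[w_{ij}h_{ij}]=\frac14\Big(b(\tau)+\sqrt{v(\tau)}\Big)\ge\frac{\sqrt{\mathcal E}}4.
$$

Le Cam's inequality gives the claim. In the remaining case, take $h_{ij}=\mathbb 1\{w_{ij}>0\}$. The divergence is again at most $1/4$, the values differ by $k/4$, and $\mathcal E\le k^2$. □

### A.5 Proof of Proposition 3

We use the ratio decomposition of [1, 12], centered at $R_n$. Let $\varepsilon\triangleq\hat R_{\text{SNIPM-G}}-R_n$ and

$$
Y\triangleq\bar\Phi\varepsilon=\frac1n\sum_{i,j}w_{ij}\Big(r_{ij}-\frac{R_n}k\Big).
$$

Given the contexts, $Y$ has mean zero and each weight has mean one. Applying Eq. 18 and averaging over the contexts gives

$$
\mathbb EY^2\le\frac{\kappa k(1+\bar\sigma^2)}n\qquad\text{and}\qquad\mathbb E(1-\bar\Phi)^2\le\frac{\kappa\bar\sigma^2}{nk}.
$$

Since $\varepsilon=Y+(1-\bar\Phi)\varepsilon$ and $|\varepsilon|\le k$, we have $\mathbb E\varepsilon^2\le2\mathbb EY^2+2k^2\mathbb E(1-\bar\Phi)^2$. This is the second bound in Eq. 6. For the first, Cauchy–Schwarz gives

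$$
|\mathbb E\varepsilon|=\big|\mathbb E[(1-\bar\Phi)\varepsilon]\big|\le\frac{\kappa\bar\sigma\sqrt{2+4\bar\sigma^2}}n\le\frac{2\kappa(\bar\sigma^2+\bar\sigma)}n.\qquad\square
$$
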